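# The Length and Precision of Prefixes That Force an Output Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam, Wang and Zhou (2026) showed that, under mild conditions, a prefix can make a Transformer generate any $k$-token sequence in its range. Their prefix consists of $k$ vectors per head, repeated an unspecified number of times. We ask: *how short can such a prefix be, and how accurately must it be stored?*

We answer both questions in the worst case. Any causal Transformer with residual connections can be extended by one scalar head and an output test, without changing its behavior on its original inputs, so that overriding a single new input token for $k$ steps takes exactly $k$ prefix vectors. If the prefix must tolerate arbitrary relative errors of size $\eta$ in its values, then for inputs of fixed length the optimal length becomes

$$\exp\Big((1+o(1))\,\frac{\pi^2k^2}{4\ln(1/\eta)}\Big)\qquad\text{for }1\ll\ln(1/\eta)\ll k.$$

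The matching constructions apply to every task that meets the hypotheses of Lam et al. When the keys are confined to a segment, we also determine the worst-case error amplification exactly, in terms of a Zolotarev number.

## 1 Introduction

Prefix-tuning adapts a frozen Transformer by adding key–value pairs to its attention heads (Li and Liang, 2021). Lam, Wang and Zhou (2026) proved that this gives complete control over one decoding trajectory. Suppose a source input $\mathtt x'$ generates $\mathtt y=(\mathtt y_1,\dots,\mathtt y_k)$, and each head has distinguishable queries along the way. Then some prefix makes the model generate $\mathtt y$ from any user input $\mathtt x$ with the same length and last token as $\mathtt x'$.

Their method, attention matching, solves a $k\times k$ linear system at each head and repeats the solution until it outweighs the user input. The proof bounds neither the number of repetitions nor the conditioning of the system. On GPT-2 their success rate falls as $k$ grows, which they attribute to ill-conditioning. It is natural to hope that better keys, or a different method, would remove these costs.

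**Problem 1.** How long must a prefix be to force $k$ tokens that are already in the range of the model? How does the answer change when the prefix is stored with limited accuracy?

Earlier lower bounds leave this open for three reasons.

(i) **Unreachable targets:** The packing arguments of Meyer et al. (2025, 2026) show that most long outputs are inaccessible at finite precision. They say nothing about a target that a two-token input already produces.

(ii) **Real-valued labels:** Wang et al. (2023) bound the prompt size needed to fit real-valued labels with one layer. Here only the selected tokens are prescribed.

(iii) **Restricted values:** A recent preprint [CH, §6.2] counts the copies of each symbol that a scalar head needs to realize prescribed distributions, with queries and keys free. With three symbols, the logarithm of this count grows like the square root of the number of distributions. A prefix cannot choose the queries of a first-layer head, but it can use arbitrarily large values that cancel.

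Our contributions are as follows.

- **Exact arithmetic.** Under the hypotheses of Lam et al., $k$ vectors per head suffice without repetition. In the worst case no method can use fewer.
- **Limited accuracy.** On the same worst-case models, every small fixed error tolerance forces length $\exp(\Theta(k^2))$ for inputs of fixed length. We find the constant in the exponent when $1\ll\ln(1/\eta)\ll k$.
- **Bounded keys.** We compute the worst-case error amplification for keys on a segment. We also give a head on which QK-Norm raises the amplification from about $1$ to at least $k^{(1/2-o(1))k}$.

The lower bounds concern constructed extensions of arbitrary models. They limit any theorem that holds for all weights, and make no claim about a particular trained model.

## 2 Background

### 2.1 Transformer Notations

A Transformer $\mathcal T$ has causal softmax attention, additive positional encodings, residual connections, position-wise MLPs and a context window $N$. Decoding is greedy, with a fixed rule for ties. We absorb the attention scale into the query, so query $q$ gives key $s$ the logit $\langle q,s\rangle$.

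A **task** consists of inputs $\mathtt x,\mathtt x'$ with the same length $n$ and the same last token, together with the first $k$ tokens $\mathtt y$ generated from $\mathtt x'$. These tokens are predicted at the positions

$$I=\{n,\dots,n+k-1\},\qquad n+k-1\le N.$$

For a given head and $i\in I$, let $q_i$ and $a_i$ be its query and output in the **source run**, which reads $\mathtt x'\mathtt y$. Lam et al. assume the following condition at every head:

$$\text{there is a key }s\text{ for which the numbers }\tau_i=\langle q_i,s\rangle,\ i\in I,\text{ are distinct.}\tag{1}$$

Unless keys are normalized, we rescale $s$ so that the $\tau_i$ differ pairwise by at least $1$.

### 2.2 Prefix-Tuning

We use the generalized prefixes of Lam et al. Each head receives a list of pairs $(s_j,v_j)$, with $s_j$ in the range of its key matrix and $v_j$ in the range of its value matrix. The prefix does not shift positions.

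We allow lists of different lengths, which only strengthens the lower bounds. The **length** $m$ of a prefix is the length of its longest list, counting repetitions.

For one head, write

$$D(q)=\sum_je^{\langle q,s_j\rangle},\qquad V(q)=\sum_jv_je^{\langle q,s_j\rangle},\qquad H(q)=\sum_j\|v_j\|e^{\langle q,s_j\rangle}.$$

In the **user run**, which reads $\mathtt x\mathtt y$ with the prefix, the head's output at a position $i$ with query $q$ is

$$\frac{V(q)+U_i}{D(q)+Z_i},$$

where $U_i$ and $Z_i$ are the contributions of the real tokens.

The **load** $\Lambda$ of the head is the maximum of $H(q)/(D(q)+Z_i)$ over the positions in $I$. It measures error amplification: relative errors $\eta$ in the values move the output by at most $\eta\Lambda$. For scalar values this bound is attained.

A prefix **forces** $\mathtt y$ if the prefixed model generates $\mathtt y$ from $\mathtt x$. It is **$\eta$-robust** if it still does so whenever each value is multiplied by a factor in $[1-\eta,1+\eta]$. This definition does not restrict the size of keys or values.

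### 2.3 Main Results

**Theorem 2.1.** *Let $\mathcal T$ be any Transformer as in Section 2.1, and let $\bullet$ be one of its tokens. One can add two tokens $\star,\bot$, four embedding coordinates, one scalar head and ReLU units at the output to obtain a model $\mathcal T^\star$ that decodes like $\mathcal T$ on all inputs over the old vocabulary and has the following property.*

*Let $w$ be a nonempty word over the old vocabulary. Consider the task with $\mathtt x'=(\bullet,w)$, $\mathtt x=(\star,w)$ and $k$ output tokens.*

*(a) The shortest prefix that forces $\mathtt y$ has length exactly $k$.*

*(b) For $0<\eta\le1/4$, every $\eta$-robust prefix satisfies*

$$\ln(m+1)\ \ge\ \frac{\pi^2\,k(k+2n-1)}{4\lceil\ln(2/\eta)\rceil}-30(n+k).$$

*(c) Let $m_\eta$ be the least length of an $\eta$-robust prefix. If $\eta\to0$ and $\ln(1/\eta)=o(k)$, then*

$$\ln m_\eta=(1+o(1))\,\frac{\pi^2\,k(k+2n)}{4\ln(1/\eta)}.$$

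*For fixed $\eta\le1/20$ and $k\to\infty$, we have $\ln m_\eta=\Theta(k(k+n))$. Both estimates are uniform in $\mathcal T$, $N$ and $w$.*

The lower bounds in (a) and (b) hold for every length-$k$ target over the old vocabulary. The new head satisfies (1), so the theorem of Lam et al. applies whenever the old heads do.

For example, take $n=2$ and $k=300$. In exact arithmetic, 300 vectors suffice. Tolerating relative errors of $2^{-24}$, the unit roundoff of single precision, requires more than $10^{1400}$ vectors.

The upper bounds come from constructions that work for arbitrary weights. For a head, let $A>0$ be a bound on all $\|a_i\|$, and put

$$\rho=\max_{i\in I}\|a_iZ_i-U_i\|/A.$$

This number is determined once the lists of earlier layers have been chosen.

**Theorem 2.2.** *Suppose a task satisfies (1) at every head. A prefix can be chosen, layer by layer, so that the user run and the source run have identical output logits on $I$. At each head, either of the following can be arranged.*

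*(a) The list has $k$ pairs, with no repetition.*

*(b) For any chosen $h>0$, the list has $2k+1$ distinct pairs, and its length and load satisfy*

$$m\le(2k+1+\rho)\,2^{k+1}\exp\Big(h\sum_{i\in I}|\tau_i|\Big),\qquad \Lambda\le2A\Big(1+\frac{2\pi}h\Big)e^{\pi^2/(2h)}.$$

Part (b) reduces the load by spreading out the keys. To describe what is possible when their spread is limited, define

$$\varepsilon_r(\Delta)=\min_{\zeta_1,\dots,\zeta_r\in\mathbb R}\ \max_{0\le\theta\le\Delta}\ \prod_{l=1}^r\tanh\frac{|\theta-\zeta_l|}2 .$$

With $z=e^\theta$, the product becomes $\prod_l|z-z_l|/(z+z_l)$ with $z_l>0$. Zolotarev's classical extremal function has this form, so $\varepsilon_r(\Delta)^2$ is the Zolotarev number $Z_r([-e^\Delta,-1],[1,e^\Delta])$ (Akhiezer, 1990, §§50–51). Beckermann and Townsend (2017, Corollary 3.2 and the display after it) give the bound

$$\varepsilon_r(\Delta)\le2\exp\Big(-\frac{\pi^2r}{2(\Delta+\ln4)}\Big).\tag{2}$$

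**Theorem 2.3.** *Let $k\ge2$ and $\Delta,\delta>0$.*

*(a) In Theorem 2.2, for any interval $J$ of length $\Delta$, a head may instead be given $k$ distinct pairs, suitably repeated, with keys in $\{\theta s:\theta\in J\}$ and load at most $(1+\delta)A/\varepsilon_{k-1}(\Delta)$.*

*(b) There is a version of $\mathcal T^\star$, with $A=1$ and $\tau_i=i$ at the new head, on which this is optimal for the tasks of Theorem 2.1. Every forcing prefix whose keys at that head lie in an interval of length $\Delta$ has load at least $(1-\delta)/\varepsilon_{k-1}(\Delta)$ there, whatever its length.*

## 3 Attention Matching and Its Obstruction

We use **Descartes' rule** (Pólya and Szegő, Part V, Problem 77). It states that a nonzero real sum $\sum_jc_je^{\lambda_j\tau}$ with increasing exponents has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes.

In particular, suppose a nonzero sum has at most $k$ terms and $k-1$ distinct zeros. Then it has exactly $k$ terms, its coefficients alternate in sign, these zeros are simple, and it has no others.

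### 3.1 Matching Equations

Lam et al. make $U_i$ and $Z_i$ negligible by repetition. We keep them in the equations, so our prefix depends on the whole user input. At a head whose queries agree in the two runs, the outputs agree exactly when

$$V(q_i)=\xi_i:=a_iD(q_i)+a_iZ_i-U_i\qquad(i\in I).\tag{3}$$

Once the keys are fixed, this system is linear in the values. Each $\xi_i$ lies in the range of the value matrix.

**Lemma 3.1.** *If (3) is solved at every head, one layer after another, then the two runs have identical output logits on $I$.*

*Proof.* The embeddings agree on $I$, because the tokens and positions do. Suppose the inputs of a layer agree on $I$. Then its queries agree, and $U_i,Z_i$ depend only on lists already chosen. By (3) the head outputs agree on $I$. Residual additions and position-wise maps preserve this agreement. ∎

*Proof of Theorem 2.2(a).* Use the keys $0,s,\dots,(k-1)s$ of Lam et al. The matrix of (3) is $(e^{j\tau_i})$, a nonsingular Vandermonde matrix. ∎

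### 3.2 The Locked Transformer

Fix a tolerance $\beta\in(0,1/4]$ and put $\lambda=\ln(1/\beta)$. Theorem 2.1 uses $\beta=1/4$. Let $r_1=0$ and $r_j=(-1)^j$ for $j\ge2$.

In the old coordinates, embed $\star$ and $\bot$ like $\bullet$. At position $j$, the four new coordinates hold

$$j,\qquad \lambda(j-N-1)+\lambda N\cdot\mathbf 1[\text{the token is }\star],\qquad r_j,\qquad 0.$$

Each is a token embedding plus a positional encoding. A new first-layer head, the **lock**, uses the first three as its query, key and value. It writes its output $o_j$ to the fourth. The old heads and MLPs neither read nor write the new coordinates, and the residual connections carry them to the last layer.

At the output we keep the old logits. If $z$ is their maximum, we give $\star$ the logit $z-1$ and $\bot$ the logit $z+|o_j-r_j|-\beta$. ReLU units compute these exactly. The model therefore emits $\bot$ when $|o_j-r_j|>\beta$, and the best old token when $|o_j-r_j|<\beta$.

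**Without $\star$.** At position $i\ge2$, the lock gives position $j\le i$ a weight proportional to $\beta^{i(i-j)}$. The current position thus receives weight at least $1-\beta^2$, and

$$|o_i-r_i|\le2\beta^2\le\beta/2.\tag{4}$$

Also $o_1=r_1$. Hence $\mathcal T^\star$ decodes like $\mathcal T$. The lock's own values lie in $[-1,1]$, so this computation does not amplify errors in them.

**With $\star$ in the first position only.** Now the first token has key $0$ and value $0$. At position $i\ge2$, the remaining tokens have total unnormalized weight

$$\sum_{j=2}^i\beta^{i(N+1-j)}\le\frac{\beta^2}{1-\beta^2}.$$

Consequently $1\le Z_i\le2$ and $|U_i|\le\beta^2Z_i$.

To avoid $\bot$ at position $i$, a prefix must achieve $(-1)^io_i\ge1-\beta$. Any prefix that forces $k$ old tokens therefore satisfies, at the lock,

$$(-1)^iV(i)\ \ge\ (1-2\beta)\,\big(D(i)+Z_i\big)\qquad(i\in I).\tag{5}$$

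The lists at other heads cannot affect this requirement.

*Proof of Theorem 2.1(a).* By (5), $V$ is nonzero and has at least $k-1$ zeros. By Descartes' rule, the lock has at least $k$ distinct prefix keys.

Conversely, the two runs coincide in the old coordinates, so the old heads satisfy (3) with empty lists. At the lock, the $k$ Vandermonde keys solve (3). ∎

### 3.3 Converting Alternation into Cancellation

An exponential sum with closely spaced exponents can alternate at consecutive integers only if its terms nearly cancel.

**Lemma 3.2.** *Let $V(\tau)=\sum_jv_je^{\tau s_j}$ and $H(\tau)=\sum_j|v_j|e^{\tau s_j}$, with all $s_j$ in a real interval of length $\Delta$. Among any $r+1$ consecutive integers there is an $i$ with*

$$(-1)^iV(i)\le\varepsilon_r(\Delta)H(i).$$

*Proof.* Translate the optimal points $\zeta_l$ to the given interval. Write $\prod_l(z+e^{\zeta_l})=\sum_{d=0}^rc_dz^d$, where all $c_d>0$. For any integer $a$,

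$$\Big|\sum_d(-1)^{a+d}c_dV(a+d)\Big|=\Big|\sum_jv_je^{as_j}\prod_l(e^{s_j}-e^{\zeta_l})\Big|\le\varepsilon_r(\Delta)\sum_dc_dH(a+d).$$

So the claimed inequality cannot fail at all of $a,\dots,a+r$. ∎

*Proof of Theorem 2.3(b).* Take $\beta\le\min(1/4,\delta/2)$, and combine (5) with Lemma 3.2 for $r=k-1$. ∎

Theorem 2.1(b) allows keys anywhere on the line. Appendix B applies Lemma 3.2 to the keys that dominate over each stretch of decoding steps. This forces the dominant key to increase at an average rate of about $\pi^2/(2\ln(1/\eta))$ per step. Since all queries are positive, a smaller key can dominate the softmax only by being repeated more often. The required multiplicities compound to $\exp(\Theta(k^2))$ for fixed $\eta$ and $n$.

## 4 Algorithms

We now give the construction for Theorem 2.2(b). Products and sums over $i$ or $l$ range over $I$. Put $u=e^{h\tau}$ and $u_i=e^{h\tau_i}$, and let $p$ be the number of negative $\tau_i$. Define

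$$W(\tau)=\frac{\prod_i(u+u_i)}{\prod_{i:\,\tau_i<0}u\,u_i}=\sum_{j=-p}^{k-p}w_je^{hj\tau},$$

$$b_i(\tau)=\operatorname{sech}\frac{h(\tau-\tau_i)}2\ \prod_{l\ne i}\tanh\frac{h(\tau-\tau_l)}2 .$$

All $w_j$ are positive, and

$$W(\tau)b_i(\tau)=\frac{2\sqrt{uu_i}\ \prod_{l\ne i}(u-u_l)}{\prod_{l:\,\tau_l<0}u\,u_l}.\tag{6}$$

Thus $Wb_i$ is an exponential sum with the $k$ exponents $h(j+\frac12)$ for $-p\le j<k-p$.

With $R=2k+1+\rho$, the algorithm has three steps.

1. For $-p\le j\le k-p$, insert $\lceil Rw_j\rceil$ copies of the key $hj\,s$, with value zero.
2. For $-p\le j<k-p$, insert one copy of the key $h(j+\frac12)s$. This fixes $D$, and hence the $\xi_i$.
3. Give the keys of step 2 the corresponding coefficients of the following sum as their values:

$$\sum_i\xi_i\,\frac{W(\tau)b_i(\tau)}{W(\tau_i)b_i(\tau_i)}.$$

*Proof of Theorem 2.2(b).* Since $b_i(\tau_l)=0$ for $l\ne i$, equation (3) holds.

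The list has length at most $RW(0)+2k+1\le2RW(0)$, and $W(0)=\prod_i(1+e^{h|\tau_i|})$. This gives the length bound.

The two extreme coefficients $w_{-p}$ and $w_{k-p}$ are at least $1$. Hence $W(\tau)\ge e^{\theta\tau}$ for all real $\tau$ and all $\theta\in[-hp,h(k-p)]$. In particular $W\ge1$. It follows that

$$RW(\tau_i)\le D(q_i)\le(R+2k+1)W(\tau_i),\qquad\|\xi_i\|\le AD(q_i)+A\rho\le2ARW(\tau_i).$$

Because the $\tau_i$ are at least $1$ apart, comparison with integrals gives

$$-\ln|b_i(\tau_i)|\le2\int_0^\infty\ln\coth\frac{hx}2\,dx=\frac{\pi^2}{2h},$$

$$\sum_i\operatorname{sech}\frac{h(\tau_l-\tau_i)}2\le1+2\int_0^\infty\operatorname{sech}\frac{hx}2\,dx=1+\frac{2\pi}h.$$

Replacing the coefficients of (6) by their absolute values produces $W(\tau)\operatorname{sech}(h(\tau-\tau_i)/2)$. The triangle inequality now yields

$$H(q_l)\le2AR\,e^{\pi^2/(2h)}\Big(1+\frac{2\pi}h\Big)W(\tau_l).$$

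Dividing by $D(q_l)\ge RW(\tau_l)$ proves the load bound. ∎

The repeated pairs have value zero and serve only to shape the softmax denominator. A logit bias for each pair, as used by Zweiger et al. (2026) for cache compaction, can replace the repetitions. On the locked model with fixed $n$ and fixed $\eta\le1/20$, such biases reduce the robust length from $\exp(\Theta(k^2))$ to at most $2k+1$.

## 5 Extension to Grouped-Query Attention and QK-Norm

Lam et al. treat these two features experimentally, outside their existence theorem. In grouped-query attention, $G$ query heads share one list. Under QK-Norm, with a key matrix of full row rank, the available keys form the set $\{\gamma\odot u:\|u\|_2=\sqrt d\}$, where $\gamma$ is a gain vector.

**Proposition 5.1.** *Suppose that, in each group, some key gives distinct logits to all $Gk$ queries. Then $Gk$ pairs per group reproduce the source logits on $I$ without repetition. This remains true under QK-Norm as above when $d\ge2$. For every $G$ and every even $k$, there is a model without QK-Norm on which $Gk$ pairs are necessary.*

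*Proof.* For the upper bound, it suffices that the $Gk$ functions $s\mapsto e^{\langle q,s\rangle}$ be linearly independent on the key set. Then some $Gk$ keys make the stacked system (3) nonsingular, and Lemma 3.1 applies. Without QK-Norm, independence follows from the Vandermonde argument.

With QK-Norm, choose a plane containing the vector $u$ of a separating key, and identify it with $\mathbb C$. The vectors $\sqrt d\,\gamma\odot q$ have distinct projections $p_t$ on this plane. A linear dependence would give

$$\sum_tc_t\exp\big((\bar p_tz+p_t/z)/2\big)=0$$

on $|z|=1$, and hence for all $z\ne0$ by analyticity.

At least two $c_t$ are nonzero. Among their indices choose $t$ with $|p_t|$ maximal, so that $p_t\neq0$. Every other such index $l$ has $\operatorname{Re}(\bar p_lp_t)<|p_t|^2$. Along $z=Rp_t$ with $R\to\infty$, term $t$ therefore dominates, which is a contradiction.

For the lower bound, give the lock $G$ query heads with queries $j+gk$ for $0\le g<G$. Let each write to its own coordinate, and emit $\bot$ if any output fails the test. The estimates of Section 3.2 hold for every query that is at least $2$. Since $k$ is even, $V$ must alternate on the $Gk$ consecutive integers starting at $n$. Descartes' rule gives at least $Gk$ keys. ∎

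Lam et al. conjecture that QK-Norm keeps their system well conditioned by capping the logits. Example 2 in Appendix A shows that this does not hold for all weights.

## 6 Conclusions

In exact arithmetic, the $k$ distinct vectors of attention matching are worst-case optimal, and repetition is unnecessary. With a small fixed tolerance for errors in the values, the worst case requires length $\exp(\Omega(k^2))$, even when the user input and the source input differ in one token. No existence theorem that holds for all weights under the hypotheses of Lam et al. can avoid these costs.

The lock uses collinear queries. How closely trained heads approach this situation is an empirical question that we have not studied.

## Appendix A. Counterexamples

**Example 1 (Condition (1) cannot be removed).** Give the lock the constant query $2$. The estimates of Section 3.2 still hold, and (5) requires $(-1)^iV(2)>0$ for every $i\in I$. This is impossible for $k\ge2$. So no prefix forces $\mathtt y$, although $\mathtt y$ is in the range and the inputs have equal lengths and last tokens.

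**Example 2 (QK-Norm can force ill-conditioning).** Fix $B>0$. Let $k$ be even, $n=2$ and $N=k+1$. Replace the lock by a head whose logit is $B$ times the cosine of the angle between query and key. This is QK-Norm with constant gain. At position $j$, use

- the query $(\cos\frac{2\pi j}k,\ \sin\frac{2\pi j}k,\ 1)$;
- the key $(0,0,1)$ for $\star$ and $(0,0,-1)$ for other tokens;
- the value $jr_j-(j-1)r_{j-1}$, where $r_0=0$.

Without $\star$, attention is uniform and $o_j=r_j$. With $\star$ first,

$$\frac{|U_i|}{Z_i}=\frac{i}{i-1+e^{\sqrt2B}}\le\omega:=\frac{k+1}{k+e^{\sqrt2B}}<1 .$$

Take the tolerance $\beta=(1-\omega)/2=\Theta(1/k)$. As in (5), every forcing prefix satisfies $(-1)^iV(q_i)\ge\beta(D(q_i)+Z_i)$ on $I$.

A prefix key has logits $L_i=b_0+b_1\cos(2\pi i/k-\psi)$ with $|b_1|\le B$. The alternating sum over $I$ annihilates all powers of this cosine of degree below $k/2$. Taylor's theorem and then Jensen's inequality give

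$$\Big|\sum_{i\in I}(-1)^ie^{L_i}\Big|\le\kappa\,ke^{b_0}\le\kappa\sum_{i\in I}e^{L_i},\qquad\kappa=\frac{e^BB^{k/2}}{(k/2)!}.$$

Multiplying by $|v_j|$ and summing over the prefix gives

$$\beta\sum_{i\in I}\big(D(q_i)+Z_i\big)\le\kappa\sum_{i\in I}H(q_i).$$

Hence every forcing prefix, of any length, has load at least $\beta/\kappa=k^{(1/2-o(1))k}$.

Now exempt the prefix keys from normalization, and use the $k$ keys $Rq_i$. The queries are distinct and have equal norms, so position $i$ attends almost entirely to $Rq_i$ as $R\to\infty$. The solution of (3) tends to $v_i=a_i=\pm1$, and the load tends to $1$.

This example concerns growing $k$. It is consistent with the measurements of Lam et al. on Qwen3-4B, which use $k\le10$.

## Appendix B. Proof of the Main Theorem

Part (a) was proved in Section 3.2. Throughout this appendix $\beta=1/4$, and $D,V,H$ refer to the lock.

*Proof of Theorem 2.1(b).* We may take $m$ to be the length of the lock's list.

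Multiply every value $v_j$ by $1+\eta\operatorname{sgn}v_j$, or every value by $1-\eta\operatorname{sgn}v_j$. These two perturbations move $o_i$ by $\pm\eta H(i)/(D(i)+Z_i)$. Both results must lie within $1/4$ of $r_i$, so $\Lambda\le1/(4\eta)$. Together with (5), this gives

$$\tfrac12\big(D(i)+Z_i\big)\le(-1)^iV(i)\le H(i)\le\tfrac1{4\eta}\big(D(i)+Z_i\big)\qquad(i\in I).$$

Put

$$c=\lceil\ln(2/\eta)\rceil\ge3,\qquad\alpha=\frac{\pi^2}{2c},\qquad F=\ln(1+D),\qquad G=\ln H.$$

The functions $F$ and $G$ are smooth and convex on $\mathbb R$. Since $1\le Z_i\le2$ and $e^{-c}\le\eta/2$, we obtain

$$(-1)^iV(i)\ge4e^{-c}H(i),\qquad|F(i)-G(i)|\le c\qquad(i\in I).\tag{7}$$

**Step 1: the slope of $G$ grows linearly.** Let $a<b$ be in $I$, and put

$$J=[\,G'(a-c)-1,\ G'(b+c)+1\,].$$

For an integer $i\in[a,b]$, the keys above $J$ contribute at most

$$H(i+c)\,e^{-c(G'(b+c)+1)}\le e^{-c}H(i)$$

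to $H(i)$, because $G(i+c)-G(i)\le cG'(b+c)$. The keys below $J$ contribute at most

$$H(i-c)\,e^{c(G'(a-c)-1)}\le e^{-c}H(i),$$

because $G(i)-G(i-c)\ge cG'(a-c)$.

Let $V_J$ be the part of $V$ with keys in $J$. By (7), $(-1)^iV_J(i)\ge2e^{-c}H(i)$ for all integers $i\in[a,b]$. Lemma 3.2 gives $\varepsilon_{b-a}(|J|)\ge2e^{-c}$. By (2), it follows that $|J|+\ln4\ge\alpha(b-a)$, and therefore

$$G'(b+c)-G'(a-c)\ge\alpha(b-a)-4 .$$

Take $a=i+c$ and $b=i'-c$. Since $2c\alpha=\pi^2<10$, we get

$$G'(i')-G'(i)\ge\alpha(i'-i)-14\qquad(i\le i'\text{ in }I).\tag{8}$$

This substitution requires $i'-i>2c$. In the remaining case the right side of (8) is negative, so (8) follows from convexity.

**Step 2: the slope of $F$ grows at the same rate.** Let $i,i'\in I$ with $i'-i\ge2c$. By convexity and (7),

$$F'(i)\le\frac{F(i+c)-F(i)}c\le\frac{G(i+c)-G(i)}c+2\le G'(i+c)+2.$$

In the same way, $F'(i')\ge G'(i'-c)-2$. Applying (8) to $i+c$ and $i'-c$ gives

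$$F'(i')-F'(i)\ge\alpha(i'-i)-28\qquad(i\le i'\text{ in }I).\tag{9}$$

The case $i'-i<2c$ again follows from convexity.

**Step 3: counting the keys.** Put $\ell=n+k-1$ and $s_0=0$, so that $F(\tau)=\ln\sum_{j=0}^me^{\tau s_j}$. Then $F(\ell)\ge\ell\max_js_j\ge\ell F'(\ell)$. Consequently

$$\begin{aligned}
\ln(m+1)=F(0)&\ge\int_0^\ell\big(F'(\ell)-F'(\tau)\big)\,d\tau\\
&\ge\sum_{i=1}^\ell\big(F'(\ell)-F'(\max(i,n))\big)\\
&\ge\alpha\sum_{i=1}^\ell\big(\ell-\max(i,n)\big)-28\ell,
\end{aligned}$$

where the last line uses (9). The remaining sum equals

$$n(k-1)+\frac{(k-1)(k-2)}2=\frac{k(k+2n-1)}2-\ell .$$

Since $\alpha<2$, the stated bound follows. ∎

*Proof of Theorem 2.1(c).* Leave the old heads without a prefix, and apply the algorithm of Section 4 to the lock. There $\tau_i=i$, and we may take $A=1$, which gives $\rho\le3$.

For $\eta\le1/20$, there is a unique $h>0$ with

$$2(1+2\pi/h)\,e^{\pi^2/(2h)}=\frac1{9\eta}.$$

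By (4), the matched output is within $1/8$ of $r_i$. An admissible perturbation moves it by at most $1/9$. The total is below $1/4$, so the prefix is $\eta$-robust. Therefore

$$\ln m_\eta\le h\,\frac{k(k+2n-1)}2+O(k).$$

As $\eta\to0$, we have $h=(1+o(1))\,\pi^2/(2\ln(1/\eta))$. If $\ln(1/\eta)=o(k)$, then the error terms here and in part (b) are negligible compared with $k(k+2n)/\ln(1/\eta)$. This proves the first estimate.

For fixed $\eta$, both $h$ and $c$ are constants, which proves the second. ∎

## Appendix C. Proof of Theorem 2.3(a)

The first lemma shows that equally spaced logits are the worst case. Its one-exponent comparison is the argument of Smith (1978); see also Borwein and Erdélyi (1995, §3.2).

**Lemma C.1.** *Let $\tau_0<\dots<\tau_{k-1}$ have gaps at least $1$. Let $P(\theta)=\sum_tc_te^{\tau_t\theta}$ be nonzero, with distinct real zeros $\zeta_1,\dots,\zeta_{k-1}$, and put $Q(\theta)=\sum_t|c_t|e^{\tau_t\theta}$. Then, for all real $\theta$,*

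$$\frac{|P(\theta)|}{Q(\theta)}\ge\prod_l\tanh\frac{|\theta-\zeta_l|}2 .$$

*Proof.* By Descartes' rule, the exponents and zeros determine $P$ up to scale. With unit gaps, $P$ is a multiple of $e^{\tau_0\theta}\prod_l(e^\theta-e^{\zeta_l})$, and equality holds.

In general, away from the zeros,

$$\frac Q{|P|}=\sum_t\frac1{|f_t|},\qquad f_t(\theta)=\frac{P(\theta)}{c_te^{\tau_t\theta}}.$$

The sum $f_t$ has constant term $1$, zeros $\zeta_l$, and exponents $\tau_v-\tau_t$. These exponents can be reached from the unit-gap exponents $v-t$ by moving one exponent at a time away from zero, outermost first. No move changes their order. It suffices to show that one such move, with the zeros and constant term kept fixed, cannot decrease the absolute value of the sum.

Let $f$ and $g$ be the sums before and after a move. By reflection, assume that a positive exponent $\mu$ moves up to $\mu'$. The coefficients of $f$ and $g$ alternate and their constant terms agree, so their leading coefficients have the same sign.

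The nonzero sum $g-f$ has no constant term, so it has at most $k$ terms. It vanishes at all $\zeta_l$, so its coefficients alternate too. It has the same coefficient as $g$ at $\mu'$, and the same exponents above $\mu'$. Its leading coefficient therefore has the same sign as those of $g$ and $f$.

Both $f$ and $g-f$ have exactly the simple zeros $\zeta_l$. They thus have the same sign everywhere, and $|g|\ge|f|$. ∎

**Proposition C.2.** *For such $\tau_t$ and any closed interval $J$ of length $\Delta$, there are $k$ distinct points $\theta_j\in J$ and weights $w_j>0$ for which the row-stochastic matrix*

$$S_{tj}=\frac{w_je^{\tau_t\theta_j}}{W(\tau_t)},\qquad W(\tau)=\sum_jw_je^{\tau\theta_j},$$

*is invertible and satisfies $\|S^{-1}\|_\infty\le1/\varepsilon_{k-1}(\Delta)$.*

*Proof.* Put $\sigma_t=(-1)^t$. For $c$ in the probability simplex, define

$$P_c(\theta)=\sum_t\sigma_tc_te^{\tau_t\theta},\qquad Q_c(\theta)=\sum_tc_te^{\tau_t\theta}.$$

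Let $c^*$ minimize $\max_J|P_c|/Q_c$, and let $\varepsilon>0$ be the minimum. For $\theta\in J$ and $\nu=\pm1$, put

$$g(\theta,\nu)=\big((\nu\sigma_t-\varepsilon)e^{\tau_t\theta}\big)_t\in\mathbb R^k .$$

Then $\langle c,g(\theta,\nu)\rangle=\nu P_c(\theta)-\varepsilon Q_c(\theta)$. Its maximum over $(\theta,\nu)$ is nonnegative for every $c$, and is zero for $c^*$.

By the minimax theorem, some convex combination $g^\circ=\sum_jw_jg(\theta_j,\nu_j)$, with $w_j>0$, has only nonnegative coordinates. Pairing with $c^*$ shows that each $g(\theta_j,\nu_j)$ is orthogonal to $c^*$. These vectors lie in a space of dimension $k-1$, so by Carathéodory's theorem we may use at most $k$ of them.

The inequality $g^\circ\ge0$ says that

$$\sigma_t\sum_jw_j\nu_je^{\tau_t\theta_j}\ge\varepsilon W(\tau_t)>0\qquad\text{for all }t.\tag{10}$$

By Descartes' rule, there are exactly $k$ distinct $\theta_j$, and the signs $\nu_j$ alternate along them.

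Orthogonality gives $P_{c^*}(\theta_j)=\nu_j\varepsilon Q_{c^*}(\theta_j)$. Hence $P_{c^*}$ has $k-1$ distinct zeros, and Lemma C.1 yields $\varepsilon\ge\varepsilon_{k-1}(\Delta)$. These zeros also force every $c^*_t$ to be positive. Since $\langle c^*,g^\circ\rangle=0$, we conclude that $g^\circ=0$. The first inequality in (10) is therefore an equality, which means $S\nu=\varepsilon\sigma$.

The matrix $S$ is invertible by Descartes' rule. For each $j$, the nonzero sum $\sum_t(S^{-1})_{jt}e^{\tau_t\theta}/W(\tau_t)$ vanishes at the $k-1$ points $\theta_l$ with $l\ne j$. So row $j$ of $S^{-1}$ alternates in sign, and

$$\sum_t|(S^{-1})_{jt}|=|(S^{-1}\sigma)_j|=1/\varepsilon.\qquad∎$$

*Proof of Theorem 2.3(a).* Relabel the positions in increasing order of their logits $\tau_t$, and apply Proposition C.2. (If $J$ is not closed, use a slightly shorter closed interval; $\varepsilon_{k-1}$ is continuous.)

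Insert $n_j=\lceil Rw_j\rceil$ copies of the key $\theta_js$. This fixes the $\xi_t$. Give each copy the value

$$v_j=\frac{Rw_j}{n_j}\sum_t(S^{-1})_{jt}\,\frac{\xi_t}{RW(\tau_t)} .$$

Then (3) holds exactly. As $R\to\infty$, we have $\xi_t/(RW(\tau_t))\to a_t$. For large $R$, every value therefore has norm at most $(1+\delta)A/\varepsilon_{k-1}(\Delta)$. The load is at most the largest of these norms. ∎

## Appendix D. Relationship to Earlier Techniques

**Attention.** Matching head outputs, the Vandermonde keys and the use of repetition are due to Lam et al. (2026). Zweiger et al. (2026) developed attention matching independently for cache compaction. The closest lower bound on repetition that we know is the one in [CH], discussed in Section 1. The lock is similar in spirit to the work of Gelberg et al. (2026), who show that cache compressibility depends on how a function is implemented.

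**Conditioning.** Gautschi (1975) studied the choice of Vandermonde nodes, and Bauer (1963) studied optimal diagonal scaling. Beckermann (2000) and Beckermann and Townsend (2017) use Zolotarev numbers to bound the conditioning of structured matrices, and Lemma 3.2 follows that idea. The interpolating products of Section 4 are of the kind used by Newman (1964) and Stenger (1993).

**Counting repetitions.** Matrix theory treats a column scaling as free, whereas a softmax denominator obtains it by repeating keys. Theorem 2.1 determines the cost of this scaling. Its proof uses the convexity of a log-partition function, as does the analysis of cooling schedules by Štefankovič, Vempala and Vigoda (2009).
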